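# Linear decomposition approach for a class of low-rank programming problems with unknown linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $f(x)=\varphi(a_1^\top x,\dots,a_k^\top x)$ over a polytope given by $m$ inequalities in $n$ variables. The rank $k$ is fixed, $\varphi$ is nondecreasing on $\mathbb R^k$ and grows with degree at most $c$, and each $a_i^\top x$ is positive on the polytope and varies there by a factor of at most $U$. The known fully polynomial-time approximation schemes take the vectors $a_i$ as input. We show that neither these vectors nor $\varphi$ need be given. From the polytope, the numbers $k,c,U$, and comparisons of $f$ at points of $\mathbb R^n$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate solution in fully polynomial time. A randomized version uses $(m\log U)^{O(k)}(c/\varepsilon)^{\max\{k-1,2\}}$ comparisons, up to logarithmic factors. For small $\varepsilon$ and large $n$, every such algorithm needs order $n^{\lfloor (k-1)/3\rfloor}(c/\varepsilon)^{k-1}$ queries. If only feasible points may be queried, exponentially many queries are needed.

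**MSC:** 90C26; 90C56; 90C60

**Keywords:** nonconvex programming; low-rank function; comparison oracle; approximation algorithm; computational complexity

## 1 Introduction

This paper concerns the problem

$$(P):\quad \min f(x)=\varphi(a_1^\top x,\dots,a_k^\top x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}.$$

Here $k\ge2$, $\varphi:\mathbb R^k\to\mathbb R_+$ is continuous, and $\Omega$ is a nonempty rational polytope with $m$ inequalities, sign constraints included. The problem is NP-hard already for a product of two linear functions [1]. We work under the assumptions of Shen and Wang [2]:

- (A1) $\varphi(y)\le\varphi(y')$ whenever $y,y'\in\mathbb R^k$ and $y\le y'$;
- (A2) $\varphi(ty)\le t^c\varphi(y)$ for $y\in\mathbb R^k_+$ and $t>1$, where without loss of generality $c\ge1$;
- (A3) $a_i^\top x>0$ on $\Omega$ for $i=1,\dots,k$.

Let $l_i$ and $u_i$ be the minimum and maximum of $a_i^\top x$ on $\Omega$, and let $U\ge\max\{2,\max_i u_i/l_i\}$. Fix an optimal solution $x^*$, put $f^*=f(x^*)$, and let $0<\varepsilon\le1$. A point $x\in\Omega$ is *$\varepsilon$-optimal* if $f(x)\le(1+\varepsilon)f^*$. Constants implied by $O(\cdot)$ may depend on $k$, except in exponents.

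Kelner and Nikolova [3] and Goyal and Ravi [4] treated quasi-concave low-rank objectives. Mittal and Schulz [5] gave a fully polynomial-time approximation scheme (FPTAS) under (A1)–(A3). Shen and Wang [2, Theorems 2 and 3] lowered the number of linear programs to $O((c\log U/\varepsilon)^{k-1})$. Convex approximation sets [6, 7] give another way to approximate the image of $\Omega$ under the forms $a_i^\top x$. All these methods use the forms in their subproblems. They do not apply when $f$ is accessible only through a simulation or through the preferences of a decision maker.

Unknown linear forms have been studied under other hypotheses. Cohen et al. [8] recovered smooth functions of one nonnegative form. Fornasier et al. [9] recovered twice differentiable functions of several forms under a nondegeneracy condition on the gradients. Doerr and Mayer [10] showed that recovery on a cube is intractable in general. For optimization over a box, Cartis et al. [11] used random embeddings, with a success probability that is inverse polynomial in $n$ when the relevant subspace is aligned with the axes. The unconstrained method in [12] samples gradients, and its cost depends on their spectrum. Hunkenschröder et al. [13] and Dadush et al. [14] minimized convex functions of unknown forms with small integer coefficients over integer boxes, using gradients. Cohen-Addad et al. [15] optimized one unknown linear function by comparisons. To our knowledge, no FPTAS for (P) with unknown forms was available.

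Our purpose is to remove $a_1,\dots,a_k$ and $\varphi$ from the input of the main theorem of [2]. The algorithm receives $A,b,k,c,U,\varepsilon$ and a number $\kappa\ge1$, all rational. It may evaluate, at unit cost and at any rational point, a function $F$ with

$$f(x)\le F(x)\le\kappa f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

When $\kappa=1$, it only asks whether $f(x)\le f(x')$. Since infeasible points are queried, it matters that (A1) holds on all of $\mathbb R^k$. For a function specified only on $\mathbb R^k_+$, such as a product, the oracle must evaluate a monotone extension, for instance $\varphi(\max\{y,0\})$.

For fixed $k$ and under (A1)–(A3), the results have four features. First, comparisons suffice for a deterministic FPTAS, with no assumption on smoothness, signs or conditioning. Second, the oracle may be inexact. The ratio then becomes $(1+\varepsilon)\kappa^{4k+5}$, independently of $n$, and $F$ need not be monotone, continuous or of low rank. Third, for $\kappa=1$ and $k\ge3$, a randomized version keeps the order $(c/\varepsilon)^{k-1}$ of [2] in its whole running time, up to logarithmic factors, and this exponent is optimal. Finally, our bounds exceed that of [2] by a factor polynomial in $m$ and $\log U$, and for $k\ge4$ a factor $n^{\Omega(k)}$ is unavoidable when the forms are unknown.

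Section 2 normalizes the problem and decomposes it into linear programs. Section 3 gives the algorithm, its cost and the lower bounds. Sections 4 and 5 contain conclusions and open questions.

## 2 Normalized problem and its decomposition technique

### 2.1 Normalized problem

Let $E$ be the linear span of $\Omega$, and let $d=\dim E\le n$. A *gauge* is an affine function $g$ on $E$ that is positive on $\Omega$. By the transformation of Charnes and Cooper [16], linear optimization over

$$\Omega_g=\{x/g(x)\mid x\in\Omega\}$$

is a linear program.

Awerbuch and Kleinberg [17] proved the following. For a compact set spanning a $d$-dimensional space, $O(d^2\log(d+1))$ linear optimizations over the set produce a basis, chosen from the set, in which every point of the set has coordinates in $[-2,2]$. Let $q_1,\dots,q_d$ be such a basis for $\Omega_g$. Throughout Section 2, $g$ is fixed and coordinates refer to this basis.

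Write $\|x\|$ and $\|x\|_1$ for the maximum and the sum of the absolute coordinates of $x\in E$. For a linear function $\ell$, the norm dual to $\|\cdot\|$ is $\|\ell\|_*=\sum_j|\ell(q_j)|$. Put

$$w=\sum_{j=1}^d q_j,\qquad \alpha_i(x)=\frac{a_i^\top x}{a_i^\top w},\qquad \Lambda=\operatorname{conv}\{\alpha_1,\dots,\alpha_k\}.$$

The algorithm knows $w$, but not the $\alpha_i$. By (A3) and the choice of basis,

$$\lambda(q_j)>0,\quad \lambda(w)=\|\lambda\|_*=1\quad(\lambda\in\Lambda),\qquad \|x\|\le2g(x)\quad(x\in\Omega). \tag{2.1}$$

Let $y(x)=(a_1^\top x,\dots,a_k^\top x)$, and write $x\preceq x'$ if $y(x)\le y(x')$. By (A1), this implies $f(x)\le f(x')$. Also, $x\preceq x'+tw$ holds exactly when $\max_i\alpha_i(x-x')\le t$. In particular, it holds for $t\ge\|x-x'\|$.

Let $Z(r,D,\tau)$ be the set of $z\in E$ with $\|z\|_1\le D$ that have at most $r$ nonzero coordinates, each an integer multiple of $\tau$. It has at most $(n(2D/\tau+1))^r$ points.

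**Lemma 1** *Let $T:E\to\mathbb R^r$ be linear and $\|x\|_1\le D$. There are $x'\in E$ and $z\in Z(r,D,\tau)$ with $Tx'=Tx$, $\|x'\|_1\le D$ and $\|z-x'\|\le\tau$.*

*Proof* The linear program $\min\{\|x'\|_1\mid Tx'=Tx\}$ has a basic optimal solution, which has at most $r$ nonzero coordinates. Round them toward zero to obtain $z$. □

Fix $B=4n+4$ and a mesh $\theta\in(0,1)$. The oracle is used through a subroutine $\mathrm{SEP}(p,p',\delta)$, where $p,p'\in E$ have norm at most $B$ and $0<\delta<1$. For a constant $\Gamma\ge1$, the subroutine must do one of two things:

- (S1) answer *yes*, in which case $f(p)\le\Gamma f(p')$;
- (S2) return a linear function $\ell$ on $E$ for which some $\lambda\in\Lambda$ satisfies $\|\ell-\lambda\|_*\le\delta$ and $\lambda(p-p')\ge-\theta$.

In case (S2) we fix one such $\lambda$ and call it the *witness* of $\ell$. Thus SEP either confirms an inequality for $f$, or finds an approximate combination of the unknown forms that explains why it may fail.

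**Theorem 1** *Under (A1), (A3) and (1.1), SEP can be implemented deterministically with $\Gamma=\kappa^{2k+2}$. It uses $(2n/(\theta\delta))^{O(k)}$ oracle calls and one linear program with at most that many constraints.*

*Proof* Put

$$\delta'=\min\Big\{\delta,\frac{\theta}{4B}\Big\},\qquad D=\frac{8nB}{\delta'},\qquad D'=nB+D+n,\qquad \tau=\frac{\theta}{8k+8}.$$

Compute the set $N$ of all $u\in Z(k+1,D,\tau)$ such that

$$F(z+tu-\tau w)\le\kappa F(z) \tag{2.2}$$

for every $z\in Z(k,D',\tau)$ and every multiple $t\in[0,1]$ of $\tau/D$. This takes the stated number of calls. By (1.1), every $u\in Z(k+1,D,\tau)$ with $u\preceq\tau w$ lies in $N$. In particular, $0\in N$.

We first extend (2.2) off the grid. We claim that

$$f(x+tu-4\tau w)\le\kappa^2f(x)\qquad\text{if } u\in N,\ t\in[0,1],\ \|x-\tau w\|_1\le D'. \tag{2.3}$$

Lemma 1, applied to $T=y$ and the point $x-\tau w$, gives $z\in Z(k,D',\tau)$ with $x-2\tau w\preceq z\preceq x$. Round $t$ down to a multiple $t'$ of $\tau/D$, so that $\|(t-t')u\|\le\tau$. Then $x+tu-4\tau w\preceq z+t'u-\tau w$. By (1.1) and (2.2), the left side of (2.3) is at most $\kappa F(z)\le\kappa^2f(z)\le\kappa^2f(x)$.

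Now solve the linear program

$$\omega=\max\Big\{\min_{u\in N}\ell(p-p'-u)\ \Big|\ \ell(q_j)\ge0\ (j=1,\dots,d),\ \ell(w)=1\Big\}.$$

Suppose that $\omega\le-\theta/2$. By the minimax theorem, there is $\bar u\in\operatorname{conv}N$ such that every coordinate of $p-p'-\bar u$ is at most $-\theta/2$. Hence $p\preceq p'+\bar u-4(k+1)\tau w$. Carathéodory's theorem in $\mathbb R^k$ gives $u^0,\dots,u^k\in N$ and convex weights $t_j$ with $y(\bar u)=y(\sum_jt_ju^j)$. Define

$$x^0=p',\qquad x^{j+1}=x^j+t_ju^j-4\tau w\quad(j=0,\dots,k).$$

For $j\le k$ we have $\|x^j-\tau w\|_1\le nB+D+n(4j+1)\tau\le D'$. Applying (2.3) $k+1$ times yields $f(p)\le f(x^{k+1})\le\kappa^{2k+2}f(p')$. We answer *yes*.

Suppose instead that $\omega>-\theta/2$, and return a maximizer $\ell$. Since $0\in N$ and $\|\ell\|_*=1$,

$$\ell(p-p')>-\theta/2,\qquad \ell(u)<2B+\tfrac12\quad(u\in N). \tag{2.4}$$

By the minimax theorem, the distance from $\ell$ to $\Lambda$ is

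$$\rho=\min_{\lambda\in\Lambda}\|\ell-\lambda\|_*=\max_{\|v\|\le1}\big(\ell(v)-\max_i\alpha_i(v)\big).$$

For a maximizer $v$, put $v'=\frac{D}{2n}\big(v-(\max_i\alpha_i(v))w\big)$. Then $\|v'\|_1\le D$, $v'\preceq0$ and $\ell(v')=D\rho/(2n)$. Lemma 1 with $T=(y,\ell)$ gives $u\in Z(k+1,D,\tau)$ with $u\preceq\tau w$ and $\ell(u)\ge D\rho/(2n)-\tau$. This $u$ lies in $N$, so (2.4) gives $D\rho/(2n)\le4B$, that is, $\rho\le\delta'$. A nearest $\lambda\in\Lambda$ satisfies $\lambda(p-p')\ge-\theta/2-2B\delta'\ge-\theta$. This proves (S2). □

To keep numbers short, we always run SEP with precision $\delta/2$ and round the values $\ell(q_j)$ to multiples of $\delta/(2n)$. Property (S2) is preserved.

### 2.2 Linear decomposition technique

From now on we use the constants

$$K=6k+3,\quad M=2\cdot64^kkn,\quad \eta=\frac{\varepsilon}{2c},\quad \theta=\frac{\eta}{2K(K+1)mM},\quad J=\lceil k\log_2U\rceil,\quad \zeta=\frac1{4J+4}.$$

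Let $\sigma_1,\dots,\sigma_m$ be the slack functions of the inequalities of $\Omega$.

As in [2], the nodes have $k-1$ degrees of freedom, and the remaining one is optimized by linear programming. Our nodes are the points $z\in Z(k-1,2n,\theta)$. The unknown forms are replaced by a list $\mathcal L$ of linear functions, which starts empty and is shared by all nodes of the gauge $g$. Define

$$P(z)=\big\{(x,t)\ \big|\ x\in\Omega,\ g(x)\le1,\ |t|\le2n+2,\ |\ell(x-z-tw)|\le2\theta\ \ (\ell\in\mathcal L)\big\}.$$

By (2.1), $\|x-z-tw\|\le B$ on $P(z)$. A node is processed as follows.

**(a)** If $P(z)$ is empty, leave the node. Otherwise let $(x^0,t^0)$ minimize $t$ over $P(z)$. For $j=1,\dots,m$, let $(x^j,t^j)$ maximize $\sigma_j(x)$ over $P(z)\cap\{t\le t^0+K\theta\}$. Put

$$(\bar x,\bar t)=\Big(1-\frac1K\Big)(x^0,t^0)+\frac1{Km}\sum_{j=1}^m(x^j,t^j).$$

Then $(\bar x,\bar t)\in P(z)$ and $\bar t\le t^0+\theta$.

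**(b)** Call

$$\mathrm{SEP}\big(\bar x,\ z+(\bar t+(K-2)\theta)w,\ \theta/B\big)\quad\text{and}\quad \mathrm{SEP}\big(\bar x-K\theta w,\ z+(\bar t-2\theta)w,\ \theta/B\big).$$

As soon as one call returns a function, add it to $\mathcal L$ and go back to (a).

**(c)** *Record* the feasible point $\bar x$. Call $\mathrm{SEP}((1-\eta)\bar x,\ \bar x-K\theta w,\ \zeta/(4M))$. If it returns a function, *report* that function.

Since $K\theta\le1$, all points passed to SEP have norm at most $B$.

The next lemma shows that restarts in (b) are rare. Its proof is a determinant argument of the kind used in [17] and in bounds on the eluder dimension [18].

**Lemma 2** *At most $k\log_2(B/\theta)$ functions are ever added to $\mathcal L$.*

*Proof* Let $\lambda_r=\sum_i\mu^r_i\alpha_i$ be the witness of the $r$th function, where $\mu^r$ is a probability vector. Let $u=\bar x-z-\bar tw$ at the time this function is added. In both calls of (b), the difference of the two points is $u-(K-2)\theta w$. Hence (S2) and the constraints of $P(z)$ give

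$$\lambda_r(u)\ge(K-3)\theta=6k\theta,\qquad |\lambda_{r'}(u)|\le3\theta\quad(r'<r). \tag{2.5}$$

Let $V_r$ consist of $\mu^1,\dots,\mu^r$ and the $k$ unit vectors of $\mathbb R^k$ multiplied by $\theta/B$. Let $\Delta_r$ be the largest absolute determinant of $k$ vectors of $V_r$. Then $\Delta_0=(\theta/B)^k$, and $\Delta_r\le1$ by Hadamard's inequality.

Put $\xi=(\alpha_1(u),\dots,\alpha_k(u))$. By (2.5) and $\|u\|\le B$, every vector of $V_{r-1}$ has inner product at most $3\theta$ in absolute value with $\xi$, whereas $\xi^\top\mu^r\ge6k\theta$. So when $\mu^r$ is expanded in a basis attaining $\Delta_{r-1}$, some coefficient has absolute value at least $2$. Exchanging that basis vector for $\mu^r$ gives $\Delta_r\ge2\Delta_{r-1}$. The bound follows. □

**Lemma 3** *Suppose that $g(x^*)\le1$ and all nodes are processed. Then a recorded point satisfies $f(\bar x)\le(1+\varepsilon)\Gamma^2f^*$, or the witness $\lambda$ of a reported function satisfies $\lambda(x^*)\le1/(2M)$.*

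*Proof* By (2.1), $\|x^*\|\le2$ and $\|x^*\|_1\le2n$. Apply Lemma 1 to $x^*$ with $T=(\alpha_i-\alpha_k)_{i<k}$. We obtain a point $x'$ and a node $z$ such that all the numbers $\alpha_i(x^*-x')$ have a common value $t^*$. Moreover, $|t^*|\le2n+2$, and

$$|\lambda(x^*-z-t^*w)|=|\lambda(x'-z)|\le\theta\qquad(\lambda\in\Lambda).$$

Every $\ell\in\mathcal L$ is within $\theta/B$ of $\Lambda$. Thus $(x^*,t^*)\in P(z)$ at all times, and

$$f(z+tw)\le f^*\qquad\text{for } t\le t^*-\theta. \tag{2.6}$$

By Lemma 2, this node reaches (c). Consider its last pass, in which both calls in (b) answer *yes*.

If $t^*>t^0+K\theta$, then $\bar t+(K-2)\theta\le t^*-\theta$. The first call and (2.6) give $f(\bar x)\le\Gamma f^*$, and we are done.

Now let $t^*\le t^0+K\theta$. Since $\bar t-2\theta\le t^0-\theta\le t^*-\theta$, the second call and (2.6) give $f(\bar x-K\theta w)\le\Gamma f^*$. Also, $(1-\eta)^c\ge1-\varepsilon/2\ge1/(1+\varepsilon)$. If the call in (c) answers *yes*, then (A2) yields

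$$f(\bar x)\le(1+\varepsilon)f((1-\eta)\bar x)\le(1+\varepsilon)\Gamma^2f^*.$$

Otherwise that call returns a function whose witness satisfies $K\theta-\eta\lambda(\bar x)\ge-\theta$. Hence $\lambda(\bar x)\le(K+1)\theta/\eta$.

It remains to transfer this bound to $x^*$. The pair $(x^*,t^*)$ is feasible for each maximization in (a), so

$$\sigma_j(x^*)\le\sigma_j(x^j)\le Km\,\sigma_j(\bar x)\qquad(j=1,\dots,m).$$

Since $\lambda\ge0$ on $\Omega$, the affine Farkas lemma expresses $\lambda$ as a nonnegative combination of $1,\sigma_1,\dots,\sigma_m$. Therefore

$$\lambda(x^*)\le Km\,\lambda(\bar x)\le\frac{K(K+1)m\theta}{\eta}=\frac1{2M}.\qquad\square$$

## 3 Algorithm and its computational complexity

### 3.1 ε-approximation algorithm

By Lemma 3, a gauge can fail only by exposing a positive combination of the unknown forms that is small at $x^*$. Adding this combination to the gauge magnifies the region around $x^*$. We do not know which reported function is the useful one, so we try them all and discard nearly equal gauges.

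Gauges are generated in levels, and a gauge of level $j$ has constant term $8^{-j}$. Its linear part is stored through its values on the basis computed for the initial gauge $g\equiv1$.

**Algorithm 1** Algorithm statement

**Step 0** Put $\mathcal G_0=\{1\}$ and $\mathcal G_1=\dots=\mathcal G_{J+1}=\emptyset$. Use the subroutine of Theorem 1.

**Step 1** For $j=0,\dots,J$ and each $g\in\mathcal G_j$, compute the basis of Section 2.1 and process all nodes as in Section 2.2. For each reported function $\ell$:

1. Round the stored values of $g+M\ell$ to multiples of $\zeta8^{-j}/(8n)$. Divide the result by $8$ and call it $g^+$.
2. Discard $g^+$ if $\min_\Omega g^+>1$, or if some $g'\in\mathcal G_{j+1}$ satisfies $g^+/4\le g'\le4g^+$ on $\Omega$. Otherwise insert $g^+$ into $\mathcal G_{j+1}$.

**Step 2** Return a recorded point $\tilde x$ with the least value of $F$.

All tests in Step 1.2 are linear programs over $\Omega$.

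**Lemma 4** *Every member of $\mathcal G_j$ is a gauge, and $|\mathcal G_j|=O((\log U)^k)$. If $g^+$ is formed from $g$ and $\ell$, and $\lambda$ is the witness of $\ell$, then*

$$(1-\zeta)(g+M\lambda)\le8g^+\le(1+\zeta)(g+M\lambda)\quad\text{on }\Omega. \tag{3.1}$$

*Proof* We show by induction that each $g\in\mathcal G_j$ has a companion $G(x)=8^{-j}+\sum_i\gamma_ia_i^\top x$, with $\gamma\ge0$, such that

$$(1-\zeta)^jG\le g\le(1+\zeta)^jG\quad\text{on }\Omega. \tag{3.2}$$

This is clear for $j=0$. For $j\le J+1$, (3.2) implies $G/\sqrt2\le g\le\sqrt2\,G$, so $g\ge8^{-j}/2$ on $\Omega$.

By (2.1), $M|\ell-\lambda|\le\zeta g/2$ on $\Omega$. The rounding changes $g+M\ell$ by at most $\zeta8^{-j}/4\le\zeta g/2$ there. Since $\lambda\ge0$ on $\Omega$, this proves (3.1). Then (3.2) holds for $g^+$ with the companion $(G+M\lambda)/8$.

To count the gauges we use geometric classes, as in [2, 5], but only in the analysis. Each $g\in\mathcal G_j$ is at most $1$ somewhere on $\Omega$. Hence $\gamma_il_i\le2$ and $\gamma_iu_i\le2U$. Give $g$ the type

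$$\big(\lceil\log_2\max\{1,\ k8^j\gamma_iu_i\}\rceil\big)_{i=1}^k.$$

As $j=O(\log U)$, there are $O((\log U)^k)$ types.

Suppose that $g,g'\in\mathcal G_j$ have the same type. The terms of $G$ whose type entry is zero sum to at most $8^{-j}$ on $\Omega$. For every other index, $\gamma_i\le2\gamma_i'$. Thus $G\le2G'$ and $g\le4g'$ on $\Omega$, and symmetrically $g'\le4g$. The later of the two gauges would have been discarded, so each type occurs at most once. □

**Theorem 2** *Under (A1)–(A3) and (1.1), Algorithm 1 returns a point $\tilde x\in\Omega$ with*

$$f(\tilde x)\le(1+\varepsilon)\kappa^{4k+5}f^*.$$

*For $\kappa=1$, it uses only comparisons of $f$ and returns an $\varepsilon$-optimal solution.*

*Proof* It suffices to show that some recorded point has $f(\bar x)\le(1+\varepsilon)\Gamma^2f^*$. Indeed, then $f(\tilde x)\le F(\bar x)\le\kappa f(\bar x)$, and $\kappa\Gamma^2=\kappa^{4k+5}$. Suppose that there is no such point.

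For a gauge $g$, define

$$v_i(g)=\max_{x\in\Omega}\frac{a_i^\top x}{g(x)},\qquad \Pi(g)=\prod_{i=1}^k\frac{v_i(g)}{a_i^\top x^*}.$$

If $g(x^*)\le1$, then $\Pi(g)\ge1$. We claim that every $\mathcal G_j$ with $j\le J+1$ contains a gauge satisfying

$$g(x^*)\le1,\qquad \Pi(g)\le2^{-j}U^k. \tag{3.3}$$

For $j=J+1$ this gives $\Pi(g)<1$, a contradiction.

The gauge $g\equiv1$ satisfies (3.3) for $j=0$. Let $g\in\mathcal G_j$ satisfy (3.3), where $j\le J$. By Lemma 3, some reported function has a witness with $M\lambda(x^*)\le1/2$. Since $\zeta\le1/4$, (3.1) gives $g^+(x^*)\le1/4$. So $\mathcal G_{j+1}$ contains a gauge $g'$, possibly $g^+$ itself, with $g^+/4\le g'\le4g^+$ on $\Omega$. Consequently,

$$g'(x^*)\le1,\qquad g'\ge\frac{g+M\lambda}{64}\quad\text{on }\Omega. \tag{3.4}$$

It follows that $v_i(g')\le64v_i(g)$ for every $i$.

Choose an index $i$ for which $\alpha_i$ has weight at least $1/k$ in $\lambda$. Each basis vector lies in $\Omega_g$, so $a_i^\top w\le nv_i(g)$. Hence $\lambda(x)\ge a_i^\top x/(knv_i(g))$ on $\Omega$. For this index, (3.4) gives $v_i(g')\le64knv_i(g)/M$. Therefore

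$$\Pi(g')\le\frac{64^kkn}{M}\,\Pi(g)=\frac{\Pi(g)}2,$$

which completes the induction. □

With exact comparisons, SEP can be made much cheaper by sampling. Lee, Sidford and Vempala [19] used bisection and averaged finite differences to separate points from convex sets. Our sublevel sets need not be convex, so we also average along a segment.

**Proposition 1** *Assume (A1), (A3) and $\kappa=1$, and let $0<\beta<1$. SEP has a randomized implementation with $\Gamma=1$ that fails with probability at most $\beta$. It uses one comparison when it answers yes. Otherwise the number of comparisons is*

$$O\Big(\frac{n^3}{\delta^2}\log\frac{2n}{\beta}\,\log\frac{2n}{\theta\delta}\Big).$$

*Proof* If $f(p)\le f(p')$, answer *yes*. Otherwise define

$$h(x)=\inf\{t\in\mathbb R\mid f(x-tw)\le f(p')\}.$$

By (A1), the set on the right is closed upward, and

$$-\|x-p\|\le h(x)\le\|x-p'\|,\qquad h(x+u)\le h(x)+\max_i\alpha_i(u). \tag{3.5}$$

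Thus $h$ is $1$-Lipschitz, $h(p)\ge0\ge h(p')$, and $h$ can be evaluated by bisection.

Let $\xi$ have independent coordinates uniform on $[0,1]$, and put $\bar h(x)=\mathbb E\,h(x+\theta\xi)$. By (3.5), $h\le\bar h\le h+\theta$. Let $\xi^{(j)}$ be $\xi$ with its $j$th coordinate set to zero. Then $\bar h$ is continuously differentiable, with

$$\bar h'(x)q_j=\mathbb E\,\frac{h(x+\theta\xi^{(j)}+\theta q_j)-h(x+\theta\xi^{(j)})}{\theta}. \tag{3.6}$$

Define the linear function

$$\lambda=\int_0^1\bar h'(p'+t(p-p'))\,dt.$$

We have $\lambda(p-p')=\bar h(p)-\bar h(p')\ge-\theta$. The last inequality in (3.5) also holds for $\bar h$, so $\lambda(u)\le\max_i\alpha_i(u)$ for every $u\in E$. The separation theorem gives $\lambda\in\Lambda$.

By (3.5) and (3.6), $\lambda(q_j)$ is the mean of a random variable with values in $[0,1]$, determined by $\xi$ and a uniform $t\in[0,1]$. A sample can be computed within $\delta/(2n)$ using $O(\log(2n/(\theta\delta)))$ bisection steps. The same order of binary digits suffices for each random number, since $h$ is Lipschitz.

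Let $\ell(q_j)$ be the average of $\lceil2n^2\delta^{-2}\ln(2n/\beta)\rceil$ independent samples. By Hoeffding's inequality, $|\ell(q_j)-\lambda(q_j)|\le\delta/n$ except with probability $\beta/n$. A union bound over $j$ proves (S2). □

**Algorithm 2** The improved algorithm, for $\kappa=1$

**Step 0** From Lemmas 2 and 4 and the number of nodes, compute a bound $Q$ on the number of calls of SEP in Algorithm 1. Put $\beta=1/(3Q)$.

**Step 1** Run Algorithm 1 with the subroutine of Proposition 1. If a gauge is not positive on $\Omega$, or a bound proved for correct answers of SEP is exceeded, or no point is recorded, return any feasible point.

With probability at least $2/3$, every call is correct. The proof of Theorem 2 then shows that the output is $\varepsilon$-optimal.

### 3.2 Computational complexity for the algorithm

**Theorem 3** *Let $k$ be fixed, and assume (A1)–(A3) and (1.1).*

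*(i) Outside SEP, each of the two algorithms solves*

$$O\big(m^{4k-3}(\log U)^{2k+1}(c/\varepsilon)^{k-1}\big)$$

*linear programs, each with at most $n+1$ variables and $m+O(\log(2mc/\varepsilon))$ constraints.*

*(ii) Algorithm 1 runs in time $(mc\log U/\varepsilon)^{O(k)}$ times a polynomial in the input size. For $\kappa=1$ it is a deterministic FPTAS.*

*(iii) For $\kappa=1$, Algorithm 2 returns an $\varepsilon$-optimal solution with probability at least $2/3$, using*

$$(m\log U)^{O(k)}\,(c/\varepsilon)^{\max\{k-1,2\}}\log^3(2c/\varepsilon)$$

*comparisons. Its running time is larger by a factor polynomial in the input size and $\log(2c/\varepsilon)$.*

*Proof* By Lemma 4, $O((\log U)^{k+1})$ gauges are processed. Since $n\le m$ and $1/\theta=O(m^2c/\varepsilon)$, each gauge has at most

$$(n(4n/\theta+1))^{k-1}=O\big((m^4c/\varepsilon)^{k-1}\big)$$

nodes. By Lemma 2, the number of passes through (a) for one gauge obeys the same bound. A pass solves at most $m+1$ linear programs, and a reported function causes $O((\log U)^k)$ more. The computation of $E$ and of the bases is dominated by these terms. Lemma 2 also bounds the number of added constraints. This proves (i).

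All numbers have polynomial length. Indeed, the proof of Lemma 4 shows that every stored gauge is $O(U)$ on $\Omega$, and Step 1.1 controls its denominators. The functions returned by SEP have bounded, rounded values on the current basis. All other quantities are obtained from these by a bounded number of stages of linear programming and linear algebra. Part (ii) now follows from Theorems 1 and 2.

For (iii), a call in (b) costs one comparison unless it returns a function. By Lemma 2, this happens $O(\log(2mc/\varepsilon))$ times per gauge, and then $1/\delta=O(m^3c/\varepsilon)$. There is at most one call in (c) per node, and its precision satisfies $1/\delta=O(n\log U)$, independently of $\varepsilon$. Insert these values into Proposition 1. Up to the factor $(m\log U)^{O(k)}$, the calls in (b) and (c) contribute at most

$$(c/\varepsilon)^{k-1}+(c/\varepsilon)^2\log^3(2c/\varepsilon)\qquad\text{and}\qquad(c/\varepsilon)^{k-1}\log^2(2c/\varepsilon),$$

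respectively. □

The following lower bounds allow exact values of $f$ and unlimited computation.

**Theorem 4** *Consider a randomized algorithm that is not given $a_1,\dots,a_k$ or $\varphi$. Suppose that, on every instance satisfying (A1)–(A3) with the stated parameters, it makes at most $Q$ evaluations of $f$ and returns an $\varepsilon$-optimal solution with probability at least $2/3$.*

*(i) Let $U=3$, $\varepsilon\le\min\{1,c/(48k^3)\}$, and let $n$ be sufficiently large in terms of $k$. Even for the unit simplex $\Omega$, with evaluations allowed anywhere in $\mathbb R^n$,*

$$Q+1\ge\frac12\Big(\frac n9\Big)^{\lfloor(k-1)/3\rfloor}\Big(\frac{c}{48k^3\varepsilon}\Big)^{k-1}.$$

*Without the factor involving $n$, this holds even if the vectors $a_i$ are disclosed.*

*(ii) Let $k=2$, $c=1$, $U=13$ and $n\ge2$. If only points of $\Omega$ may be evaluated, then $Q+1\ge\frac23\exp((n-1)/8)$.*

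*Proof* (i) Put $r=\lfloor(k-1)/3\rfloor$, $\rho=\varepsilon/c$ and $e(x)=\sum_jx_j$. Make the following independent choices:

- for $i\le r$, let $\psi_i(x)=x_{j_i}$, where $j_i$ is uniform in $\{1,\dots,n\}$;
- for $r<i<k$, let $\psi_i(x)=\sum_j\pm x_j$, with independent uniform signs;
- for $i<k$, let $t_i$ be uniform in $[1/(4k),1/(2k)]$.

Define

$$a_i^\top x=e(x)+\frac{\psi_i(x)}{2k}\quad(i<k),\qquad a_k^\top x=e(x)-\sum_{i<k}\frac{\psi_i(x)}{2k}.$$

These forms take values in $[1/2,3/2]$ on $\Omega$. Let $\hat y$ be the vector obtained from the same formulas with $e=1$ and $\psi_i=t_i$, and put

$$\varphi(y)=\Big(\max\Big\{0,\ \min\Big\{\frac1k\sum_iy_i,\ (1-\rho)\max_i\frac{y_i}{\hat y_i}\Big\}\Big\}\Big)^c.$$

Then (A1)–(A3) hold.

Call the draw *regular* if the $j_i$ are distinct and every sign pattern of the forms $\psi_i$, $r<i<k$, occurs at an index outside $\{j_1,\dots,j_r\}$. For large $n$, this has probability at least $3/4$.

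For a regular draw, every $t\in[0,1/(2k)]^{k-1}$ equals $\psi(x)$ for some $x\in\Omega$. To see this, set $x_{j_i}=t_i$ for $i\le r$. The remaining mass is at least $1/2$. Spreading it over the other indices can add any vector with entries in $[-1/2,1/2]$ to the remaining forms. The corrections needed are at most $(r+1)/(2k)\le1/2$ in absolute value. In particular, the $a_i$ are linearly independent, and

$$f^*\le\varphi(\hat y)=(1-\rho)^c<1/(1+\varepsilon).$$

Let $f_0(x)=(\max\{0,e(x)\})^c$, which equals $1$ on $\Omega$. For a regular draw, every $\varepsilon$-optimal point satisfies $f\ne f_0$. We bound the probability that $f(x)\ne f_0(x)$ at a fixed $x\in\mathbb R^n$.

This event requires $e(x)>0$, so by homogeneity we may assume $e(x)=1$. It then forces $a_i^\top x-\hat y_i<\hat y_i\rho/(1-\rho)\le3\rho$ for all $i$. These differences sum to zero, so each is at most $3k\rho$ in absolute value. Thus

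$$|\psi_i(x)-t_i|\le6k^2\rho\le\frac1{8k}\qquad(i<k). \tag{3.7}$$

Given the forms, (3.7) has probability at most $(48k^3\rho)^{k-1}$. It also requires every $\psi_i(x)$ to lie in $I=[1/(8k),5/(8k)]$.

Let $N$ be the number of entries of $x$ in $I$. For $i\le r$, the probability that $\psi_i(x)\in I$ is $N/n$, so if $r\ge1$ we may assume $N\ge1$. We use the Littlewood–Offord inequality of Erdős [20]: a random signed sum with $N$ terms of absolute value at least $a$ lies in a given open interval of length $2a$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$. For $a=1/(8k)$, three such intervals cover $I$. So for each of the at least $2r$ indices $i>r$, the probability that $\psi_i(x)\in I$ is at most $3/\sqrt N$. Since $(N/n)^r(9/N)^r=(9/n)^r$,

$$\Pr[f(x)\ne f_0(x)]\le(9/n)^r(48k^3\rho)^{k-1}. \tag{3.8}$$

Run the algorithm on $f_0$, stopping it after $Q$ evaluations. Its queries and output are at most $Q+1$ points, independent of the draw. If the draw is regular and the run on $f$ with the same random bits succeeds, then $f\ne f_0$ at one of these points. This has probability at least $\frac34\cdot\frac23=\frac12$. A union bound with (3.8) proves the inequality.

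If the forms are disclosed, the run on $f_0$ is still independent of the $t_i$. The estimate for (3.7) then gives the last assertion.

(ii) Take $\Omega=[0,1]^{n-1}\times\{1\}$ and a uniform $v\in\{0,1\}^{n-1}$. Put

$$D(x)=\frac1{n-1}\sum_{j<n}\big(v_jx_n+(1-2v_j)x_j\big),\qquad a_1^\top x=x_n,\qquad a_2^\top x=\frac{x_n}4+3D(x),$$

and $\varphi(y)=\max\{0,\min\{y_1,y_2\}\}$. On $\Omega$, $D(x)$ is the average of the numbers $|x_j-v_j|$. Hence $f^*=1/4$, and $f(x)=1$ unless $D(x)<1/4$. For fixed $x\in\Omega$, Hoeffding's inequality bounds the probability of $D(x)<1/4$ by $\exp(-(n-1)/8)$. Compare with the run on the constant function $1$, as in (i). □

**Comparison with [2, 4, 5]:** In the accounting of [2], the schemes in [4, 5] solve a number of linear problems of order $k$ in $1/\varepsilon$, and the scheme in [2] has order $k-1$. All three are given the forms. Theorem 3(i) attains order $k-1$ without the forms, for the whole class (A1)–(A3). When the forms are available, the algorithm of [2] remains faster, by a factor polynomial in $m$ and $\log U$. Theorem 4(i) shows that the degree of this factor in $m$ must grow linearly with $k$. It also shows that the exponent $k-1$ in [2] cannot be lowered for the total work when $\varphi$ is given by an oracle.

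## 4 Conclusions

Under (A1)–(A3) and for fixed $k$, problem (P) has a deterministic FPTAS that needs the existence of a low-rank representation but not the representation itself. It uses the polytope, the parameters $k,c,U$, and comparisons of objective values in $\mathbb R^n$. A multiplicative error $\kappa$ in the values costs a factor $\kappa^{4k+5}$. For $k\ge4$, constant $U\ge3$, $m=O(n)$ and small $\varepsilon$, the worst-case randomized query complexity is $n^{\Theta(k)}(c/\varepsilon)^{k-1}$, up to logarithmic factors.

## 5 Results and discussion

Some gaps remain. For $k=2$, the number of comparisons has exponent $2$ in $1/\varepsilon$, whereas the lower bound has exponent $1$. For the deterministic algorithm, and hence for inexact oracles, we obtain only the exponent $O(k)$ for the total running time. The exact exponents of $n$ and $\log U$ are also open.

## References

1. Matsui, T: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)
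2. Shen, P, Wang, C: Linear decomposition approach for a class of nonconvex programming problems. J. Inequal. Appl. **2017**, 74 (2017)
3. Kelner, JA, Nikolova, E: On the hardness and smoothed complexity of quasi-concave minimization. In: Proc. 48th FOCS, pp. 472–482 (2007)
4. Goyal, V, Ravi, R: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett. **41**, 191–196 (2013)
5. Mittal, S, Schulz, AS: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
6. Diakonikolas, I, Yannakakis, M: Succinct approximate convex Pareto curves. In: Proc. 19th SODA, pp. 74–83 (2008)
7. Nemesch, L, Ruzika, S, Thielen, C, Wittmann, A: A polynomial-time inner approximation algorithm for multi-objective and parametric optimization. arXiv:2504.19677 (2025)
8. Cohen, A, Daubechies, I, DeVore, R, Kerkyacharian, G, Picard, D: Capturing ridge functions in high dimensions from point queries. Constr. Approx. **35**, 225–243 (2012)
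9. Fornasier, M, Schnass, K, Vybíral, J: Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math. **12**, 229–262 (2012)
10. Doerr, B, Mayer, S: The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223 (2019)
11. Cartis, C, Massart, E, Otemissov, A: Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446 (2020)
12. Cartis, C, Liang, X, Massart, E, Otemissov, A: Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825 (2024)
13. Hunkenschröder, C, Pokutta, S, Weismantel, R: Minimizing a low-dimensional convex function over a high-dimensional cube. SIAM J. Optim. **33**, 538–552 (2023)
14. Dadush, D, Léonard, A, Rohwedder, L, Verschae, J: Optimizing low dimensional functions over the integers. In: Proc. IPCO (2023)
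15. Cohen-Addad, V, et al.: Combinatorial optimization using comparison oracles. arXiv:2511.15142 (2025)
16. Charnes, A, Cooper, WW: Programming with linear fractional functionals. Nav. Res. Logist. Q. **9**, 181–186 (1962)
17. Awerbuch, B, Kleinberg, R: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
18. Russo, D, Van Roy, B: Eluder dimension and the sample complexity of optimistic exploration. In: Advances in Neural Information Processing Systems 26 (2013)
19. Lee, YT, Sidford, A, Vempala, SS: Efficient convex optimization with membership oracles. In: Proc. 31st COLT (2018)
20. Erdős, P: On a lemma of Littlewood and Offord. Bull. Am. Math. Soc. **51**, 898–902 (1945)
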